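# Model reduction of nonlinear mass-damper networks by clustering: error bounds independent of the graph and the dampers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structure-preserving reduction by clustering for networks of $n$ masses joined by monotone, locally Lipschitz dampers, which may be nonlinear and time-varying. No almost equitable partition is assumed. For every $k\le n/4$ and every input envelope of total impulse $U$, we construct a partition into at most $k$ cells whose error energy is at most $16U^2/Q_k$, for all times and all inputs within the envelope. Here $Q_k$ is the Euclidean norm of the $k$ lightest masses. For equal masses the resulting rate $k^{-1/2}$ is optimal. If the dampers are time-invariant, one partition of size independent of the graph and the dampers serves all inputs of bounded total impulse, but in general this size must be exponential in a power of the inverse error. For constant linear dampers, unit masses, one input and $k\le n/4$, the worst-case squared $\mathcal H_2$ error of the best partition lies between $1/(3k)$ and $2(1+\log k)/k$. Finally, we show that no such decay holds in the presence of springs.

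## I. Introduction

Two earlier papers form the starting point of this work. In [2] consensus dynamics was reduced by clustering, and the $\mathcal H_2$ error was computed for almost equitable partitions. Monshizadeh and van der Schaft [1] carried this over to mass-damper systems. They found that for an almost equitable partition the squared error equals

$$\frac12\sum_{i\in V_f}\Big(\frac1{m_i}-\frac1{\sigma^i_M}\Big),\tag{1}$$

where $V_f$ is the set of forced vertices and $\sigma_M^i$ is the mass of the cell containing $i$. The dampers do not appear in (1). However, a generic network has no nontrivial almost equitable partition, and [1] leaves both general partitions and nonlinear systems open.

Our main contribution is to show that the masses control the error of a well-chosen clustering in *every* network of monotone, locally Lipschitz dampers. Theorem 4 gives a partition into at most $k\le n/4$ cells, valid for all inputs within a prescribed integrable envelope. Its error bound holds on the whole time axis and involves only the $k$ lightest masses and the total impulse. The key step is a maximal inequality which limits how many masses can ever be set in appreciable motion. For unit masses, one input, total impulse one and arbitrarily large $n$, our results are as follows.

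| Network | Inputs served by one partition | Worst-case error energy with $k$ cells |
|---|---|---|
| constant linear dampers | impulse (squared $\mathcal H_2$ error) | between $1/(3k)$ and $2(1+\log k)/k$ |
| monotone dampers, possibly time-varying | all within a given envelope | of order exactly $k^{-1/2}$ |
| monotone time-invariant dampers | all | between the orders $(\log k)^{-6}$ and $(\log k)^{-1/2+o(1)}$ |
| linear dampers and springs | impulse (squared $\mathcal H_2$ error) | does not tend to zero |

Error bounds for general partitions of linear networks are given in [3], [4], [6]; see also the survey [5]. Clustering of nonlinear networks is considered in [7], [8]. The present results differ in two respects. First, the earlier bounds known to us assess a given partition through quantities that depend on the couplings, such as eigenvalues, Gramians or static gains, whereas we guarantee that a good partition of prescribed size exists. Second, our main bound contains no Lipschitz constant, spectral gap or time horizon, and for equal masses it has a matching lower bound.

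Several ideas come from elsewhere. Discarding the vertices at which a diffusion is small is familiar from local graph algorithms [9]. Potentials built from ordered states were used in [10] to bound the total flow in time-varying consensus, and related sums are studied in [11]. Pairwise averaging and its time reversal were studied in [12], [13]. The closest result to our maximal inequality is that of [13], which bounds the level attainable at a given graph distance from the source; we count the vertices that attain a given level. Our nonlinear examples use the classical principle of counterflow heat exchange, and the linear upper bound uses Rota's martingale argument [14].

### A. Background on graphs and notation

Consider a graph on $\mathcal V=\{1,\dots,n\}$ with incidence matrix $D$. Multiple edges are allowed and connectivity is not required. The masses $m_i>0$ form the diagonal matrix $M$. We list them as $m_{(1)}\le\dots\le m_{(n)}$ and put

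$$\sigma(A)=\sum_{i\in A}m_i,\qquad \sigma_k=\sum_{i\le k}m_{(i)},\qquad Q_k=\Big(\sum_{i\le k}m_{(i)}^2\Big)^{1/2}.$$

If $k\le n/4$, then at least $3k$ masses are at least $m_{(k)}$, so

$$\sigma_k\le\sqrt k\,Q_k\le k\,m_{(k)}\le\sigma(\mathcal V)/3.\tag{2}$$

Let $L(t)=DR(t)D^T$, where $R(t)$ is diagonal, nonnegative, measurable and locally bounded. The transition matrices of $M\dot z=-L(t)z$ are entrywise nonnegative, fix the all-ones vector $\mathbf 1$, and conserve $\mathbf 1^TMz$. They therefore increase neither $\|z\|_\infty$ nor $\|Mz\|_1$.

We write $\mathbf e_i$ for the unit vectors and $\xi_+=\max(\xi,0)$. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

## II. Model reduction by clustering for nonlinear first-order network systems

In terms of the velocities $v$, the systems of this section are

$$M\dot v=-D\,r(t,D^Tv)+Eu,\qquad Mv(0)=Eu^0.\tag{3}$$

The columns of $E$ are $\ell$ distinct unit vectors. The map $r$ acts edge by edge. We assume throughout that each damper law $r_e(t,\xi)$ is measurable in $t$, nondecreasing in $\xi$, zero at $\xi=0$, and Lipschitz in $\xi$ uniformly on bounded sets of $(t,\xi)$. Thus a damper transfers momentum at rate $|r_e|$ from its end with the higher velocity to its other end. The model of [1] is the case $r(t,\xi)=R\xi$.

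A *load* $\mathbf u=(u^0,u)$ consists of an initial impulse and an integrable force. Its *total impulse* is

$$|\mathbf u|=\|u^0\|_1+\int_0^\infty\|u\|_1\,dt.$$

The difference of two solutions obeys a linear equation as in Section I-A, with the secant slopes of the dampers as weights, forced by the difference of the forces. This gives two properties.

- **(P1)** Componentwise larger loads produce componentwise larger velocities.
- **(P2)** Under equal forces, $\|v-v'\|_\infty$ and $\|M(v-v')\|_1$ do not increase. Additional forces increase the latter by at most the integral of their $1$-norm.

In particular $\|Mv(t)\|_1\le|\mathbf u|$, and solutions exist for all $t\ge0$. Also, $-v$ is the response to $-\mathbf u$ of the *mirrored* network, whose laws are $-r_e(t,-\xi)$.

Let $P$ be the characteristic matrix of a partition and let $\hat M=P^TMP$. As in [1], we join the masses of each cell rigidly and obtain

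$$\hat M\dot{\hat v}=-P^TD\,r(t,D^TP\hat v)+P^TEu,\qquad \hat M\hat v(0)=P^TEu^0.\tag{4}$$

This is again a mass-damper network. Its dampers are the original ones between different cells.

**Definition 1.** Let $z=v-P\hat v$ and

$$\Xi_T=\int_0^T(D^Tz)^T\big[r(t,D^Tv)-r(t,D^TP\hat v)\big]\,dt.$$

The *error energy* and the *velocity error* are

$$J=\sup_{T\ge0}\Big(\tfrac12z(T)^TMz(T)+\Xi_T\Big),\qquad \Delta=\sup_{T\ge0}\|z(T)\|_\infty .$$

The integrand of $\Xi_T$ is nonnegative. For constant linear dampers, the sum of $\Xi_\infty$ over the $\ell$ unit impulses is the squared $\mathcal H_2$ error of [1].

Define the residual force

$$\rho=-D\,r(t,D^TP\hat v)+Eu-MP\dot{\hat v}.$$

Then $P^T\rho=0$ and $M\dot z=-D[r(t,D^Tv)-r(t,D^TP\hat v)]+\rho$. Hence, for every partition,

$$\tfrac12z(T)^TMz(T)+\Xi_T=\tfrac12z(0)^TMz(0)+\int_0^T\rho^Tv\,dt.\tag{5}$$

In the setting of (1), a unit impulse at $i$ gives $\rho=0$, and the right-hand side is the $i$-th term of (1). For other partitions we must control the integral.

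### A. Lumping the masses that stay slow

For $S\subsetneq\mathcal V$, let $P_S$ be the partition whose cells are the single vertices of $S$ and the set $C=\mathcal V\setminus S$.

**Proposition 2.** *Let $\sigma(S)\le\sigma(\mathcal V)/3$. Suppose that on $[0,T]$ all $v_j$ with $j\in C$ stay in one interval of length $\omega$ contained in $[-\delta,\delta]$. Then, for $P_S$,*

$$\tfrac12z(T)^TMz(T)+\Xi_T\le2\omega|\mathbf u|,\qquad \|z(T)\|_\infty\le\delta+\frac{3|\mathbf u|}{\sigma(\mathcal V)}.$$

**Proof.** Put $x=Eu^0$, $f=Eu$, $g=-Dr(t,D^TP\hat v)+f$ and $F=\sum_{j\in C}|g_j|$. The velocity $\hat v_C$ of the large cell satisfies $\sigma(C)\dot{\hat v}_C=\sum_{j\in C}g_j$. Let $b$ be the sum of the absolute damper forces between $S$ and $C$ in the reduced model. Then $F\le b+\|f_C\|_1$, where subscripts on $f$ and $x$ denote restriction.

To bound $\int b$, differentiate

$$\Psi=\sum_{i\in S}m_i|\hat v_i-\hat v_C|.$$

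Dampers inside $S$ contribute a nonpositive amount, and those between $S$ and $C$ contribute $-b$ through their action on $S$. The motion of $\hat v_C$ contributes at most $\sigma(S)F/\sigma(C)\le F/2$. Thus, almost everywhere,

$$\dot\Psi\le\|f_S\|_1+\tfrac12\|f_C\|_1-\tfrac12b.$$

Since $\Psi\ge0$ and $\Psi(0)\le\|x_S\|_1+\frac12\|x_C\|_1$, integration gives

$$\|x_C\|_1+\int_0^TF\,dt\le2|\mathbf u|.\tag{6}$$

Let $\bar v$ be the mass-weighted mean of $v$ over $C$. The residual vanishes on $S$ and equals $g_j-m_j\dot{\hat v}_C$ on $C$. Therefore

$$\rho^Tv=\sum_{j\in C}g_j(v_j-\bar v)\le\omega F,$$

$$z(0)^TMz(0)=\sum_{j\in C}x_j\big(v_j(0)-\bar v(0)\big)\le\omega\|x_C\|_1 .$$

The first claim follows from (5) and (6).

By (6), $|\hat v_C|\le2|\mathbf u|/\sigma(C)\le3|\mathbf u|/\sigma(\mathcal V)$ on $[0,T]$. This proves the second bound on $C$ throughout $[0,T]$. For $i\in S$ we have $z_i(0)=0$ and $m_i\dot z_i=-(L(t)z)_i$, with secant slopes as weights. The maximum principle extends the bound to $S$. ∎

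### B. A maximal inequality and error bounds

At any one time, conservation of momentum limits the mass moving faster than $\delta$. Proposition 2 requires control of all masses that *ever* do so, although the same momentum can be handed on repeatedly. The following estimate provides this control.

**Proposition 3.** *Let $v$ solve (3) with $|\mathbf u|\le U$, and let $a>0$. Put $w_j=(v_j-a)_+$ and $V_j=w_j(0)+\int_0^\infty(\dot w_j)_+\,dt$. Then*

$$\sum_jm_j^2V_j\le\frac{2U^2}a.\tag{7}$$

*In particular, for $U,\delta>0$,*

$$\sum_{j:\ \sup_tv_j(t)>\delta}m_j^2<\frac{8U^2}{\delta^2}.\tag{8}$$

**Proof.** Put $f=Eu$ and $K=U/a$. The set $A(t)=\{i:v_i(t)>a\}$ has mass at most $K$. Consider

$$\Phi=K\sum_im_iw_i-\frac12\sum_{i,j}m_im_j\min(w_i,w_j).$$

The double sum is at most $\sigma(A)\sum_im_iw_i$, so $\Phi\ge0$. Keeping only its diagonal terms gives

$$\Phi(0)\le K\|u^0\|_1-\frac12\sum_jm_j^2w_j(0).\tag{9}$$

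Absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence, for almost every $t$,

$$\dot\Phi=\sum_{i\in A}(K-\theta_i)\,m_i\dot v_i,\qquad \theta_i=\sum_{j:\,v_j>v_i}m_j+\frac12\sum_{j:\,v_j=v_i}m_j .$$

For $i\in A$ we have $m_i/2\le\theta_i\le K$.

Suppose a damper transfers momentum at rate $\varphi>0$ from $i$ to $j$, so that $v_i>v_j$. If $j\notin A$, its contribution to $\dot\Phi$ is nonpositive. If $j\in A$, then $i\in A$ too, and the contribution is

$$(\theta_i-\theta_j)\varphi\le-\tfrac12m_j\varphi .$$

The external force at $j\in A$ contributes at most $(K-m_j/2)(f_j)_+$.

For $j\in A$, the quantity $m_j(\dot w_j)_+$ is at most $(f_j)_+$ plus the sum of the transfer rates into $j$. For $j\notin A$ it vanishes almost everywhere. Adding the contributions yields

$$\dot\Phi\le K\|f\|_1-\frac12\sum_jm_j^2(\dot w_j)_+ .$$

Integrating and using (9) and $\Phi\ge0$, we get $\frac12\sum_jm_j^2V_j\le KU$, which is (7). For (8), take $a=\delta/2$ and use $V_j\ge\sup_tw_j(t)$. ∎

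We now construct the partition. Fix $k\le n/4$ and a nonnegative load $\bar{\mathbf u}$, the *envelope*, with $U=|\bar{\mathbf u}|>0$. Let $v^\pm$ be the responses to $\pm\bar{\mathbf u}$. Put $\delta=4U/Q_k$ and

$$S=\{j:\sup_tv_j^+(t)>\delta\}\cup\{j:\inf_tv_j^-(t)<-\delta\}.\tag{10}$$

Applying (8) to the network and to its mirror image gives

$$\sum_{j\in S}m_j^2<16U^2/\delta^2=Q_k^2 .$$

Hence $|S|\le k-1$. By Cauchy–Schwarz and (2), $\sigma(S)\le\sqrt k\,Q_k\le\sigma(\mathcal V)/3$.

By (P1), the response to any load between $-\bar{\mathbf u}$ and $\bar{\mathbf u}$ stays in $[-\delta,\delta]$ outside $S$. Proposition 2 therefore applies for all $T$, with $\omega=2\delta$. Since $3/\sigma(\mathcal V)\le1/Q_k$, we have proved our main result.

**Theorem 4.** *Consider (3) with monotone, locally Lipschitz dampers as above. Let $1\le k\le n/4$, and let $\bar{\mathbf u}$ be a nonnegative load of total impulse $U>0$. The partition $P_S$ given by (10) has at most $k$ cells. For every load satisfying $|u^0|\le\bar u^0$ and $|u(t)|\le\bar u(t)$ componentwise, the reduced model (4) obeys*

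$$J\le\frac{16\,U^2}{Q_k},\qquad \Delta\le\frac{5\,U}{Q_k}.$$

For equal masses $m$, the first bound is $16U^2/(m\sqrt k)$, while an impulse $U$ at one vertex injects the energy $U^2/(2m)$. So $O(\varepsilon^{-2})$ cells reduce the error to a fraction $\varepsilon$ of this energy, however large or stiff the network is. The partition is determined by two trajectories of the full model.

**Remark 5.** Suppose the dampers are time-invariant, $u^0=0$, and we only consider a horizon $[0,T]$ with a constant envelope $\bar u$. Put $U=T\|\bar u\|_1$. Comparing $v^\pm$ with their time shifts shows that they are monotone on $[0,T]$. With $\delta=2U/\sigma_k$ and times restricted to $[0,T]$, the set (10) then has mass less than $\sigma_k$, by the momentum bound at time $T$. The error energy on $[0,T]$ improves to $8U^2/\sigma_k$.

### C. Sharpness of the rate

In all our examples the masses equal one. A *one-way damper* from $i$ to $j$ with constant $\alpha$ transfers momentum at rate $\alpha(v_i-v_j)_+$. It is *idle* at a state $x$ if $x_i\le x_j$.

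Number finitely many such dampers, and give damper $q$ the constant $\Lambda^{-q}$, where $\Lambda$ is large. Earlier dampers are called *faster*. A *move* on a damper from $i$ to $j$, at a state $x$ with $x_i\ge x_j$, replaces $x_i$ and $x_j$ by their mean, giving a state $x'$. The move is *admissible* if all faster dampers are idle at both $x$ and $x'$.

**Lemma 6.** *For an admissible move on damper $q$, the unforced solution starting at $x$ satisfies $\|v(\Lambda^{q+1/2})-x'\|_1\to0$ as $\Lambda\to\infty$.*

**Proof.** Under damper $q$ alone, the state follows the segment from $x$ towards $x'$ and is within $O(e^{-2\sqrt\Lambda})$ of $x'$ at the stated time. The faster dampers are idle on this segment by convexity. The slower ones exert forces $O(\Lambda^{-q-1})$ on it, with integral $O(\Lambda^{-1/2})$. Now apply (P2). ∎

By (P2), the errors of successive moves at most add up. Any finite sequence of admissible moves is therefore followed as closely as we wish when $\Lambda$ is large.

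**Proposition 7.** *For every $k\ge1$ and $n\ge c_1k$ there are two networks of $n$ unit masses, each loaded by a unit impulse at one vertex, with the following properties.*

1. *The first has time-invariant one-way dampers. Every partition into at most $k$ cells has $J\ge c_2/\sqrt k$ and $\Delta\ge c_2/\sqrt k$.*
2. *The second has linear time-varying dampers. Every such partition has $\Xi_\infty\ge c_2/\sqrt k$.*

**Proof.** Take $2N^2$ vertices, with $N\ge2$ chosen below, and leave any further vertices isolated. Place a one-way damper from $i$ to $j$ for all $i<j$, in the order

$$(1,2);\quad(1,3),(2,3);\quad(1,4),(2,4),(3,4);\quad\dots$$

Start from $\mathbf e_1$ and make the moves in this order. The moves $(\cdot,j)$ form *stage* $j$. By induction, just before the move $(i,j)$ we have

$$x_1\le\dots\le x_{i-1}=x_j\le x_i\le\dots\le x_{j-1},$$

where $x_j=0$ if $i=1$. Hence every move is admissible.

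Let $x_i^{(j)}$ be the value at $i\le j$ after stage $j$, with $x_1^{(1)}=1$ and $x_0^{(j)}=0$. For $j\ge2$ we have $x_i^{(j)}=\frac12(x_i^{(j-1)}+x_{i-1}^{(j)})$ when $i<j$, and $x_j^{(j)}=x_{j-1}^{(j)}$. Pascal's rule gives

$$x_i^{(j)}=2^{-(i+j-2)}\binom{i+j-2}{i-1}.$$

By Stirling's formula there is $c_0\le1$ such that

$$x_i^{(j)}\ge c_0/N\qquad\text{for }N^2<j\le2N^2,\quad 0\le j-i<N.\tag{11}$$

Choose $N=\lceil17\sqrt k/c_0\rceil$ and $\delta=c_0/(3N)$.

*Part 1.* Divide the vertices $N^2+1,\dots,2N^2$ into $N$ blocks of $N$ consecutive vertices. For large $\Lambda$, Lemma 6 and (11) give for each block a time at which all its velocities exceed $2\delta$.

Apply (8) to the *reduced* network. By Cauchy–Schwarz, the cells whose velocity ever exceeds $\delta$ contain at most $\sqrt{8k}/\delta\le N^2/2$ vertices in total. Some block therefore has at least $N/2$ vertices outside these cells. At the time belonging to this block, $z_i\ge\delta$ at all those vertices. Thus $\Delta\ge\delta$ and $J\ge N\delta^2/4$. Both bounds have order $k^{-1/2}$.

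*Part 2.* Use linear dampers of constant one, switched on one at a time in the same order, each for a time $\tau\ge1$. The difference across $(i,j)$ before its ideal move is

$$x_i^{(j-1)}-x_{i-1}^{(j)}=2x_i^{(j)}\,\frac{j-i}{i+j-2}.$$

For large $\tau$, the actual initial difference $g_{ij}$ is at least half of this. By (11), $\sum_ig_{ij}^2\ge c_3N^{-3}$ whenever $N^2<j\le2N^2$.

At least $N^2-k\ge N^2/2$ of these vertices $j$ lie in cells of mass at least two. For such a $j$, while $(i,j)$ is switched on, the true difference is $g_{ij}e^{-2t}$. The reduced difference is a multiple, possibly zero, of $e^{-\gamma t}$ with $0\le\gamma\le3/2$.

By compactness, the $L^2(0,1)$ distance from $e^{-2t}$ to all these multiples is bounded away from zero. The damper therefore contributes at least $c_4g_{ij}^2$ to $\Xi_\infty$. Summing gives $\Xi_\infty\ge c_3c_4/(2N)$. ∎

Part 1 uses only the masses of the reduced network. Its lower bounds on the velocity error and the kinetic error energy thus persist under any redesign of the reduced dampers within our class.

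### D. One partition for all inputs

We now remove the envelope, assuming time-invariant dampers. By scaling, let $m_{(1)}=1$, and consider all loads with $|\mathbf u|\le1$. Fix $0<\delta\le1/8$. We bound the mass of the set $S$ of vertices at which $|v_j|>\delta$ for some such load at some time. By (P1) and mirroring, it suffices to treat nonnegative loads and double the result.

We first replace the load by finitely many impulses. Let $N=\lceil32/\delta^2\rceil$. For the input at the forced vertex $s$, put

$$I_s(t)=u_s^0+\int_0^tu_s,\qquad I_s'(t)=\lfloor NI_s(t)\rfloor/N,$$

both extended by zero to $t<0$. The measures $dI_s'$ consist of at most $N$ impulses of size $1/N$ in total. Let $v'$ be their response, and let $L(t)$ be the secant Laplacian between $v$ and $v'$.

Fix $j$ and $T$, and solve $M\dot\psi=L(t)\psi$ backwards from $M\psi(T)=\mathbf e_j$. Since $L(t)$ is symmetric,

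$$v_j(T)-v_j'(T)=\sum_s\int_{[0,T]}\psi_s\,d(I_s-I_s').$$

In reversed time, $\psi\ge0$ is a unit impulse response of a mass-damper network. So (7) gives $\sum_sV_s\le2/a$ for this response.

Split $\psi_s=\min(\psi_s,a)+(\psi_s-a)_+$. The first parts contribute at most $a$ in total. Since $0\le I_s-I_s'\le1/N$, integration by parts bounds the contribution of the second part by $V_s/N$. Taking $a=\delta/4$, we obtain

$$v_j(T)-v_j'(T)\le a+\frac2{Na}\le\frac\delta2.\tag{12}$$

Next we approximate all states of $v'$ by a finite set. Put $\gamma=\delta/(4N)$, and consider an unforced orbit starting at $x\ge0$ with $\|Mx\|_1\le1$. By (7), applied with $E=I$, the curve $(v-\frac\gamma2\mathbf 1)_+$ has length at most $8/\gamma$ in the $1$-norm. Mark the initial point of the orbit, and another point each time this curve has travelled $\gamma/2$. We get at most $1+16/\gamma^2$ marked points, and every point of the orbit is within $\gamma$ of one of them in the maximum norm.

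Let $X_0=\{0\}$. For $q<N$, let $X_{q+1}$ consist of the marked points on the orbits of $x+M^{-1}\mathbf e_s/N$, for $x\in X_q$ and $s$ forced. By time invariance, (P2) and induction, every state of $v'$ after $q$ impulses is within $q\gamma\le\delta/4$ of $X_q$.

By (12), $v_j(T)>\delta$ now implies $x_j>\delta/4$ for some $x\in X_0\cup\dots\cup X_N$. For each such $x$, these vertices have mass at most $4/\delta$. Hence

$$|S|\le\sigma(S)\le Z:=\frac8\delta(N+1)\big(\ell(1+16/\gamma^2)\big)^N .$$

If $n\ge3Z$, Proposition 2 gives $J\le4\delta$ for $P_S$. Otherwise the partition into single vertices has fewer than $3Z$ cells and no error. Setting $\delta=\varepsilon/4$ proves the following.

**Theorem 8.** *Let (3) have time-invariant dampers and $\ell$ inputs, and let $U>0$ and $0<\varepsilon\le1/2$. There is one partition into at most $(\ell/\varepsilon)^{c_5/\varepsilon^2}$ cells such that $J\le\varepsilon U^2/m_{(1)}$ for every load with $|\mathbf u|\le U$.*

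Exponential growth in a power of $1/\varepsilon$ cannot be avoided, because the timing of the input can steer momentum to exponentially many destinations.

**Proposition 9.** *For every $k\ge2$ there is a network with unit masses, one input and time-invariant one-way dampers such that every partition into at most $k$ cells has $J\ge c_6(\log k)^{-6}$ for some load with $|\mathbf u|\le1$.*

**Proof.** Let $d$ be the least positive integer with $2^d\ge16(d+1)k$, so that $d=O(\log k)$. Put $p=2500d^4$ and $h=1/((d+1)p)$. A *register* is a set of $p$ vertices. It is *full* if all its values are $h$, and *empty* if all are zero.

*Links.* A link $A\to A'$ consists of the $p^2$ one-way dampers from register $A$ to register $A'$, numbered consecutively in lexicographic order. Start with $A$ full and $A'$ empty, and make these moves in order. The common value after the move $(i,j)$ satisfies

$$y_{ij}=\tfrac12(y_{i,j-1}+y_{i-1,j}),\qquad y_{i0}=h,\quad y_{0j}=0.$$

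Thus $y_{ij}/h$ is the probability that a fair coin shows $j$ heads before $i$ tails. In particular $y_{i,j-1}\ge y_{i-1,j}$, so each move goes in the permitted direction. Values in $A$ only fall and values in $A'$ only rise, so the earlier dampers of the link stay idle.

Let $\zeta$ be the number of tails before the $p$-th head. It has mean $p$ and variance $2p$. The momentum left in $A$ is $\sum_iy_{ip}=h\,\mathbb E(p-\zeta)_+$. The final state is therefore within

$$h\,\mathbb E|\zeta-p|\le h\sqrt{2p}\tag{13}$$

in the $1$-norm of the state with $A$ empty and $A'$ full.

*The network.* Take a binary tree of depth $d$, and call the children of a node $x$ by the names $x0$ and $x1$. Each node has a register $A_x$, and each internal node also has a register $B_x$. Starting at the root, list the links recursively from fast to slow:

$$A_x\to B_x;\quad A_x\to A_{x0};\quad\text{subtree of }x0;\quad B_x\to A_{x1};\quad\text{subtree of }x1.$$

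Every link leaving a register is slower than the link entering it. Finally, join one forced vertex to each vertex of the root register by a one-way damper of constant one.

A *packet* is a short pulse of impulse $ph$, followed by a wait of length $\sqrt\Lambda$. As in Lemma 6, it spreads evenly over the forced vertex and the previously empty root register. Up to a $1$-norm error of $2h+o(1)$, it leaves the root full and the forced vertex at zero. Here $o(1)$ refers to large $\Lambda$ and short pulses.

*Steering.* Fix a leaf $b$. Let $x_1,\dots,x_q$, from the root down, be the nodes at which the path to $b$ turns to the child labelled $0$. Send $q+1$ packets, one after another. Packet $i\le q$ travels to $B_{x_i}$ and stays there as a *plug*. The last packet travels to $A_b$.

At a plugged node a packet takes the link $A_x\to A_{x0}$. At a node where the path turns to $x1$, it takes $A_x\to B_x\to A_{x1}$. After each injection and each link, we round the comparison state to the one with full and empty registers.

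All these moves are admissible. Indeed, all comparison values lie in $[0,h]$, so a link is idle if its source is empty or its target is full. While $A\to A'$ is in use, only $A$, $A'$ and the plugs are nonempty.

- Links leaving $A'$ are slower than the current link.
- The link leaving a plug is slower than every link used by any packet.
- The only possible faster link leaving $A$ is $A_x\to B_x$ at a plugged node, and its target is full.

Each packet uses at most $2d$ links. By Lemma 6, (13) and (P2), the true final state is within

$$(d+1)\big(2h+2dh\sqrt{2p}\big)+o(1)\le ph/5+o(1)\le ph/4$$

of a state in which $A_b$ is full. One $\Lambda$ serves all leaves, and each load has total impulse at most $(d+1)ph=1$.

*The error.* In the reduced model, a cell of mass at least $4/h$ has velocity at most $h/4$. The other cells contain at most $4k/h\le2^dp/4$ vertices in total. Hence some leaf register $A_b$ has at least $3p/4$ vertices in cells of the first kind. Steering to this leaf gives

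$$\sum_{j\in A_b}|z_j|\ge\frac{3p}4\cdot\frac{3h}4-\frac{ph}4=\frac5{16}ph .$$

By Cauchy–Schwarz, $J\ge\frac{25}{512}ph^2$, which has order $d^{-6}$. ∎

## III. Linear first-order network systems

We return to the setting of [1]: $r(t,\xi)=R\xi$, with $L=DRD^T$ constant. Let $G$ and $\hat G$ be the transfer matrices from $u$ to $R^{1/2}D^Tv$ and to $R^{1/2}D^TP\hat v$. Here $Q_k$ can be replaced by the larger number $\sigma_k$, at the price of a logarithm.

Let $v(t)=e^{-tM^{-1}L}M^{-1}E\mathbf 1$ be the sum of the $\ell$ impulse responses. Following [14], consider the reversible Markov chain $X_t$ with generator $-M^{-1}L$. Use the finite stationary measure $\mu$ with $\mu(X_0=i)=m_i$. Reversibility gives

$$Y_t:=v_{X_t}(t)=\mathbb E\big[v_{X_0}(0)\mid X_s,\ s\ge t\big],\qquad v_{X_0}(2t)=\mathbb E[Y_t\mid X_0].$$

So $Y_t$ is a nonnegative reversed martingale with integral $\ell$. Its supremum $Y^*$ over rational times is at most $1/m_{(1)}$. Doob's inequality states that $\mu(Y^*>y)\le\ell/y$ for $y>0$.

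Write $\log_+=(\log)_+$, and define the decreasing function

$$\beta(x)=\frac\ell x\Big(1+\log_+\frac x{\ell\,m_{(1)}}\Big).$$

Let $k\le n/4$, $\delta=\beta(\sigma_k)$ and $S=\{j:\sup_tv_j(t)>\delta\}$. If $S$ is nonempty, then

$$\delta\,\sigma(S)<\int_{\{X_0\in S\}}Y^*\,d\mu\le\int_0^{1/m_{(1)}}\min\Big(\sigma(S),\frac\ell y\Big)dy\le\sigma(S)\,\beta(\sigma(S)).$$

Thus $\sigma(S)<\sigma_k$, and so $|S|<k$. Outside $S$, each impulse response stays in $[0,\delta]$. By (2) and Proposition 2, each contributes at most $2\delta$ to $\|G-\hat G\|_2^2$.

For a lower bound, take one input. Let $g_1,g_2,\dots\in L^2(0,\infty)$ be the components of the impulse response of $G$ in an orthonormal basis of the output space. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of their Gram matrix. If $\tilde G\in\mathcal H_2$ has McMillan degree at most $\nu$, the components of its impulse response span a space of dimension at most $\nu$. The Eckart–Young theorem therefore gives

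$$\|G-\tilde G\|_2^2\ge\sum_{j>\nu}\gamma_j.\tag{14}$$

For $\tilde G\notin\mathcal H_2$ the left-hand side is infinite.

Now let $M=I$ and $E=\mathbf e_1$. For $1\le j<n$, put

$$\psi_j=\frac{\mathbf e_1+\dots+\mathbf e_j-j\,\mathbf e_{j+1}}{\sqrt{j(j+1)}},\qquad\lambda_j=\Lambda^{-j},\qquad\Lambda>1.$$

The complete graph on $\{1,\dots,i+1\}$ has Laplacian $(i+1)\sum_{j\le i}\psi_j\psi_j^T$. Since the $\lambda_j$ decrease, $L=\sum_j\lambda_j\psi_j\psi_j^T$ is a positive combination of these Laplacians. For this network the nonzero modal components are

$$g_j(t)=\sqrt{\frac{\lambda_j}{j(j+1)}}\;e^{-\lambda_jt}.$$

As $\Lambda\to\infty$, their Gram matrix tends to $\operatorname{diag}\big(1/(2j(j+1))\big)$. For $\nu=k-1$, the right-hand side of (14) thus tends to $\frac12(\frac1k-\frac1n)\ge\frac3{8k}$. A clustered model with at most $k$ cells has degree at most $k-1$, because its rigid motion is unobservable. The next theorem collects the two bounds.

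**Theorem 10.** *Let $1\le k\le n/4$. Every network with constant linear dampers and $\ell$ distinct forced vertices has a partition into at most $k$ cells with*

$$\|G-\hat G\|_2^2\le\frac{2\ell^2}{\sigma_k}\Big(1+\log_+\frac{\sigma_k}{\ell\,m_{(1)}}\Big).$$

*Conversely, there is a connected network of this kind with $n$ unit masses and one input for which every linear model of McMillan degree less than $k$ has squared $\mathcal H_2$ error at least $1/(3k)$. This includes every clustering into at most $k$ cells.*

For unit masses and one input, the worst-case squared error of clustering is thus within a factor $O(1+\log k)$ of that of unstructured linear reduction. By Proposition 7, time variation of the dampers worsens the rate to $k^{-1/2}$ in the same error measure.

## IV. Second-order network systems

Clustering also applies to mass-spring-damper systems [1], [15]. In [1] the expression (1) is stated for partitions that are almost equitable for both the springs and the dampers. One might therefore expect Theorem 10 to carry over. It does not, since springs can transport energy over long distances with little loss.

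Let $D$ be the incidence matrix of a path of $n$ unit masses. Give each edge a unit spring and a damper of constant $\eta>0$, and force one end:

$$\dot q=D^Tv,\qquad\dot v=-Dq-\eta DD^Tv+\mathbf e_1u,\qquad y=\sqrt\eta\,D^Tv.\tag{15}$$

The nonzero eigenvalues of $DD^T$ are the distinct numbers $\lambda_j=4\sin^2(\pi j/2n)$, for $1\le j<n$. The first entries $\alpha_j$ of the unit eigenvectors satisfy $\alpha_j^2=\frac2n\cos^2(\pi j/2n)$ and $\sum_j\alpha_j^2=1-\frac1n$. The modal components of the transfer matrix $G$ are

$$\frac{\alpha_j\sqrt{\eta\lambda_j}\;s}{s^2+\eta\lambda_js+\lambda_j},$$

with squared $\mathcal H_2$ norms $\alpha_j^2/2\le1/n$.

As $\eta\to0$, the $j$-th impulse response is $\sqrt\eta$ times a combination of two exponentials with bounded coefficients, whose exponents tend to $\pm\mathrm i\sqrt{\lambda_j}$. Inner products between different components are therefore $O(\eta)$. Hence the Gram matrix tends to $\operatorname{diag}(\alpha_j^2/2)$, and the right-hand side of (14) has a limit of at least $\frac12(1-\frac1n)-\frac\nu n$. This yields the following result.

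**Theorem 11.** *For every $n\ge2$ there is $\eta>0$ such that the system (15) has $\|G\|_2^2<\frac12$, while every linear model $\tilde G$ of McMillan degree $\nu$ satisfies*

$$\|G-\tilde G\|_2^2\ge\frac12-\frac{\nu+1}n .$$

A clustered model with $k$ cells has degree at most $2k$. For fixed $k$ and large $n$, it is therefore hardly better than the zero model.

## V. Conclusions and Outlook

For first-order networks with monotone, locally Lipschitz dampers, error bounds in terms of the masses need neither almost equitability nor linearity. Given an integrable input envelope and $k\le n/4$, retaining the masses that ever move fast and joining all others gives an error energy of at most $16U^2/Q_k$. For equal masses no other choice of partitions has a better worst-case rate.

Several questions remain open. We have not determined whether the logarithm in Theorem 10 is needed, and the exponents in Theorem 8 and Proposition 9 do not match. Sharpness of Theorem 4 has been proved only for equal masses. Nonlinear energy storage is not covered, nor is the relation to Schur complements raised in [1].
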